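\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
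\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Boosting by Lifting:\\ A Short Proof for Continuous DR-submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected Gradient Ascent (PGA) attains the optimal approximation ratios for continuous DR-submodular maximization over general convex sets when it is run on a suitable auxiliary function $F$. This rests on the boosting theorem of \citet{zhang2024}. A stationary point of $F$ yields a $(1-e^{-\gamma})$-approximation for monotone $\gamma$-weakly DR-submodular objectives, and a $\frac{1-\min_{\bx\in\cC}\|\bx\|_\infty}{4}$-approximation for non-monotone ones. We give a short, self-contained proof of this theorem, with the same auxiliary functions and constants. The idea is to lift the objective to a function of one more variable. In both cases $\nabla F$ becomes an unweighted average of the gradient of the lift along a ray, and the theorem follows from one slope estimate and the fundamental theorem of calculus. We then recover the offline rate and the delayed-feedback regret of boosted PGA, with the original step sizes and without estimating the size or smoothness of $F$.
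\end{abstract}

\section{Introduction}
First-order methods come with global guarantees for only a few families of non-convex problems. Continuous DR-submodular maximization, which includes the multilinear relaxations of submodular set problems, is one of them. Yet the most basic method, Projected Gradient Ascent (PGA), does poorly on the objective $f$ itself. A stationary point of a monotone DR-submodular function may have only about half of the optimal value \citep{hassani2017}. Without monotonicity, the fraction can be arbitrarily small \citep{chen2023}.

\citet{zhang2022,zhang2024} repaired this by running PGA on a \emph{non-oblivious} function $F$, whose gradient is a weighted average of gradients of $f$ along a segment. Their main result, from which all of their algorithmic guarantees are derived, is a pair of inequalities of the form
\begin{equation}\label{eq:main}
 \ip{\nabla F(\bx)}{\by-\bx}\ \ge\ \alpha f(\by)-f(h(\bx)),
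\end{equation}
where $\alpha$ is the approximation ratio and $h(\bx)$ is the point to be output. Each proof bounds $\ip{\nabla F(\bx)}{\by}$ and integrates $\ip{\nabla F(\bx)}{\bx}$ by parts. Both steps leave integrals of intermediate values of $f$, and the weight is tuned to make them cancel. The non-monotone case is the harder one. There one splits the first term into three integrals, imports a bound of \citet{bian2017}, solves a differential equation for the weight, and optimizes the output point. Even if the weight is supplied in advance, the integration by parts and the cancellation must still be carried out. This suggests a question:

\begin{center}
\emph{Is there one argument for both inequalities in which these integrals never appear?}
\end{center}

We show that there is. Regard $\bx$ and $\by$ as directions $(\bx,1)$ and $(\by,1)$ in one more dimension, and lift $f$ to a function $H$ on that space. The left side of \eqref{eq:main} is then the average slope of $H$ in direction $(\by,1)$ minus its average slope in direction $(\bx,1)$, both taken along the ray from the origin to $(\bx,1)$. The first average is at least $\alpha f(\by)$. The second is just the increment of $H$ along the ray, which is at most $f(h(\bx))$. For non-monotone $f$, the lift is a translate of the degree-two homogenization of $f$, and the constant $1/4$ arises as $2^{-2}$.

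\paragraph{Contributions} The paper provides the following.
\begin{enumerate}
\item We prove both cases of the boosting theorem (Theorem~\ref{thm:main}) from the definitions. The whole argument consists of Lemma~\ref{lem:lift} and one short computation for each case. Most of the saving is in the non-monotone case. In the monotone case, the lift is an integrating-factor form of the known argument.
\item We check separately that the weights are best possible (Proposition~\ref{prop:opt}). For the non-monotone weight this takes a four-variable example and no complexity assumption.
\item We deduce the $O(1/\sqrt T)$ offline error and the $O(\sqrt D)$ regret under total delay $D$ from one projection inequality (Theorems~\ref{thm:offline} and~\ref{thm:online}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs in the non-monotone case. The last row concerns the passage from \eqref{eq:main} to the offline rate.}\label{tab:compare}
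\vspace{0.5em}
\begin{tabular}{l|l|l}
\toprule
\textbf{Step} & \textbf{\citet{zhang2024}} & \textbf{This paper}\\
\midrule
Term in $\by$ & three integrals and a cited lemma & one constant slope bound\\
Term in $\bx$ & integration by parts & increment of the lift\\
Leftover integrals & cancelled by an ODE for the weight & none\\
Weight & $\frac18(1-z/2)^{-3}$ & uniform on the ray\\
Facts needed about $F$ & smoothness, Lipschitz bound, variance & unbiased estimator\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
We describe the closest results and the ideas that we borrow. Table~\ref{tab:compare} compares our proof with the original one.

\paragraph{Non-Oblivious Search} \citet{filmus2014} obtained the ratio $1-1/e$ under a matroid constraint by local search on an auxiliary set function. The monotone case of \eqref{eq:main} is due to \citet{zhang2022}, and the non-monotone case to \citet{zhang2024}.

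\paragraph{Linearizable Functions} \citet{pedramfar2024} took \eqref{eq:main} as a definition and adapted the boosting argument to up-concave functions. They also showed that online and offline guarantees then follow from linear regret bounds, and Section~\ref{sec:app} follows this principle. \citet{jadav2026} extend the reduction to delayed feedback. For down-closed constraints, \citet{aggarwallu2026} and \citet{aggarwaldu2026} prove inequalities of the same shape with ratios $4/9$ and $2\sqrt3-3$. They use different vector fields, and their output points need not be feasible for a general convex set.

\paragraph{Potential Functions} The nearest precursor of our lifts is the Lyapunov analysis of Frank--Wolfe methods by \citet{du2022}. He tracks $a_sf(\bp(s))-b_s\OPT$ along the path $\bp(s)$ of the algorithm. On a ray, our non-monotone lift equals his term $a_sf(\bp(s))$ with $a_s=(1+s)^2/4$ and with the Frank--Wolfe direction held fixed. The exponential multiplier in the monotone lift is likewise familiar from continuous greedy \citep{feldman2021}. Our observation is that these potentials, viewed as functions of $n+1$ variables, have exactly the boosted gradients as their averaged gradients.

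\paragraph{First-Order Estimates} The slope bounds below are forms of standard estimates \citep{hassani2017,bian2017}, and we prove them in full. In the non-monotone case we use coordinatewise products in place of $\wedge$ and $\vee$, as do \citet{buchbinder2024} and \citet{aggarwallu2026}.

\section{Preliminaries}\label{sec:pre}
This section fixes the two classes of objectives and the notation.

\subsection{Continuous Submodularity}
Let $\X=[0,1]^n$ and let $f:\X\to\R_+$ be differentiable. Vectors are compared coordinatewise. We always make one of the following assumptions.

\begin{assumption}[Monotone, $\gamma$-weakly DR-submodular]\label{as:mono}
For some $\gamma\in(0,1]$, we have $\nabla f(\bp)\ge\gamma\nabla f(\bq)\ge\zero$ whenever $\bp\le\bq$.
\end{assumption}

\begin{assumption}[DR-submodular]\label{as:non}
We have $\nabla f(\bp)\ge\nabla f(\bq)$ whenever $\bp\le\bq$.
\end{assumption}

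\noindent\textbf{Tangent Bounds:} Under Assumption~\ref{as:mono}, the mean value theorem gives
\begin{equation}\label{eq:tan1}
 \gamma\,(f(\bq)-f(\bp))\le\ip{\nabla f(\bp)}{\bq-\bp}\qquad\text{if }\bq\ge\bp .
\end{equation}
Under Assumption~\ref{as:non}, the derivative of $\tau\mapsto f(\bp+\tau\bd)$ is nonincreasing for every $\bd\ge\zero$. So $f$ is concave on every line with a nonnegative direction, and in particular
\begin{equation}\label{eq:tan2}
 f(\bq)\le f(\bp)+\ip{\nabla f(\bp)}{\bq-\bp}\qquad\text{if }\bq\ge\bp\text{ or }\bq\le\bp .
\end{equation}

\noindent\textbf{Regularity:} The gradient lies between $\zero$ and $\nabla f(\zero)/\gamma$ in the first case, and between $\nabla f(\one)$ and $\nabla f(\zero)$ in the second. Hence $f$ is Lipschitz.

\subsection{Notations and Concepts}
\noindent\textbf{Constraint:} The set $\cC\subseteq\X$ is nonempty, compact and convex. Its diameter is $\Delta$, the Euclidean projection onto it is $\mathcal P_{\cC}$, and $\OPT=\max_{\cC}f$.

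\noindent\textbf{Stationary Point:} A point $\bx\in\cC$ is stationary for $F$ if $\ip{\nabla F(\bx)}{\by-\bx}\le0$ for all $\by\in\cC$.

\noindent\textbf{Anchor, Ratio and Output:} With $m=\min_{\bx\in\cC}\|\bx\|_\infty$, we put
\[
\begin{array}{llll}
\bu=\zero, & \alpha=1-e^{-\gamma}, & h(\bx)=\bx & \text{under Assumption~\ref{as:mono}},\\[3pt]
\bu\in\cC\text{ with }\|\bu\|_\infty=m,\quad & \alpha=\frac{1-m}{4},\quad & h(\bx)=\frac{\bx+\bu}{2}\quad & \text{under Assumption~\ref{as:non}}.
\end{array}
\]

\section{Derivation of the Non-oblivious Function by Lifting}\label{sec:main}
The non-oblivious functions of \citet{zhang2024} for the two cases are
\[
 F_\uparrow(\bx)=\int_0^1\frac{e^{\gamma(z-1)}}{z}\big(f(z\bx)-f(\zero)\big)\dd z,\qquad
 F_\sim(\bx)=\int_0^1\frac{f\big(\bu+\frac z2(\bx-\bu)\big)-f(\bu)}{4z(1-\frac z2)^3}\dd z .
\]
(They normalize $f(\zero)=0$ in the monotone case, which we do not need.) Since $f$ is Lipschitz, the integrands are bounded and Lipschitz in $\bx$, uniformly in $z$. Dominated convergence therefore gives
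\begin{equation}\label{eq:grad}
 \nabla F_\uparrow(\bx)=\int_0^1e^{\gamma(z-1)}\nabla f(z\bx)\dd z,\qquad
 \nabla F_\sim(\bx)=\int_0^1\frac{\nabla f\big(\bu+\frac z2(\bx-\bu)\big)}{8(1-\frac z2)^3}\dd z .
\end{equation}

\begin{theorem}[Boosting theorem; {\citealp[Sections 3.1 and 3.2]{zhang2024}}]\label{thm:main}
For all $\bx,\by\in\X$:
\begin{enumerate}
\item[(i)] under Assumption~\ref{as:mono}, $\ \ip{\nabla F_\uparrow(\bx)}{\by-\bx}\ge(1-e^{-\gamma})f(\by)-f(\bx)$;
\item[(ii)] under Assumption~\ref{as:non}, $\ \ip{\nabla F_\sim(\bx)}{\by-\bx}\ge\frac{1-m}{4}f(\by)-f\big(\frac{\bx+\bu}{2}\big)$.
\end{enumerate}
In either case, if $\bx$ is stationary for the non-oblivious function over $\cC$, then $h(\bx)\in\cC$ and $f(h(\bx))\ge\alpha\,\OPT$.
\end{theorem}

The last sentence follows from convexity of $\cC$ and from (i) or (ii) with $\by$ a maximizer of $f$ on $\cC$. To prove the inequalities we work on the pyramid over the cube,
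\[
 \cK=\{(\bv,s):0\le s\le1,\ \zero\le\bv\le s\one\}.
\]
For a function $H$ on $\cK$, write $\partial_{(\by,1)}H=\ip{\nabla_{\bv}H}{\by}+\partial_sH$ for its slope in direction $(\by,1)$.

\begin{lemma}\label{lem:lift}
If $H:\cK\to\R_+$ is differentiable and Lipschitz, then for all $\bx,\by\in\X$,
\[
 \Big\langle\int_0^1\nabla_{\bv}H(s\bx,s)\dd s,\ \by-\bx\Big\rangle\ \ge\ \int_0^1\partial_{(\by,1)}H(s\bx,s)\dd s-H(\bx,1).
\]
\end{lemma}
\begin{proof}
We have $\ip{\nabla_{\bv}H}{\by-\bx}=\partial_{(\by,1)}H-\partial_{(\bx,1)}H$. At $(s\bx,s)$ the last slope is $\frac{\mathrm d}{\mathrm ds}H(s\bx,s)$, whose integral is $H(\bx,1)-H(\zero,0)\le H(\bx,1)$.
\end{proof}

\subsection{Lift of a Monotone DR-Submodular Function}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take
\[
 H(\bv,s)=e^{\gamma(s-1)}f(\bv).
\]
Then $H(\bx,1)=f(\bx)$, and the averaged gradient in Lemma~\ref{lem:lift} is $\nabla F_\uparrow(\bx)$. Let $\bq$ be the coordinatewise maximum of $\bv$ and $\by$. Using $\by\ge\bq-\bv$ and $\nabla f\ge\zero$, then \eqref{eq:tan1}, then monotonicity, we get
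\[
 \gamma f(\bv)+\ip{\nabla f(\bv)}{\by}\ \ge\ \gamma f(\bv)+\ip{\nabla f(\bv)}{\bq-\bv}\ \ge\ \gamma f(\bq)\ \ge\ \gamma f(\by).
\]
So $\partial_{(\by,1)}H\ge\gamma e^{\gamma(s-1)}f(\by)$. This integrates to $(1-e^{-\gamma})f(\by)$, and Lemma~\ref{lem:lift} gives (i).
\end{proof}

\subsection{Lift of a Non-monotone DR-Submodular Function}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take
\[
 H(\bv,s)=\frac{(1+s)^2}{4}\,f(\bp),\qquad\text{where }\bp=\frac{\bu+\bv}{1+s}\in\X .
\]
Then $H(\bx,1)=f(\frac{\bx+\bu}{2})$, and the chain rule gives
\[
 \nabla_{\bv}H=\frac{1+s}{4}\,\nabla f(\bp),\qquad
 \partial_{(\by,1)}H=\frac{1+s}{4}\,\big(2f(\bp)+\ip{\nabla f(\bp)}{\by-\bp}\big).
\]
The averaged gradient in Lemma~\ref{lem:lift} is $\nabla F_\sim(\bx)$. Indeed, the substitution $z=\frac{2s}{1+s}$ in \eqref{eq:grad} turns $\bu+\frac z2(\bx-\bu)$ into $\frac{\bu+s\bx}{1+s}$, and $\frac{\mathrm dz}{8(1-z/2)^3}$ into $\frac{1+s}{4}\dd s$.

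To bound the slope, let $s>0$ and $\mu=\frac{m+s}{1+s}\in(0,1]$, so that $\bp\le\mu\one$. Define $\bd\ge\zero$ by $\delta_i=p_i(1-y_i)$. Then
\[
 \zero\ \le\ \bp-\bd\ \le\ \bp\ \le\ \by+\bd\ \le\ \by+\bd/\mu\ \le\ \one .
\]
Add \eqref{eq:tan2} for $\bq=\bp-\bd$ and for $\bq=\by+\bd$, and then use concavity in direction $\bd$:
\begin{align*}
 2f(\bp)+\ip{\nabla f(\bp)}{\by-\bp}
 &\ \ge\ f(\bp-\bd)+f(\by+\bd)\\
 &\ \ge\ f(\bp-\bd)+(1-\mu)f(\by)+\mu f(\by+\bd/\mu).
\end{align*}
Since $f\ge0$ and $1-\mu=\frac{1-m}{1+s}$, we obtain $\partial_{(\by,1)}H\ge\frac{1-m}{4}f(\by)$. Lemma~\ref{lem:lift} gives (ii).
\end{proof}

Theorem~\ref{thm:main} is now proved. The rest of the paper concerns its sharpness and its consequences.

\begin{remark}
The second lift is $\frac14\lambda^2f(\boldsymbol w/\lambda)$ evaluated at $(\boldsymbol w,\lambda)=(\bu,1)+(\bv,s)$. The degree is two because two tangent bounds are added. Moving from $(\bu,1)$ to $(\bu,1)+(\bx,1)$ doubles $\lambda$, which produces both the midpoint and the factor $4$.
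\end{remark}

\begin{remark}
DR-submodularity entered only through the facts recorded in Section~\ref{sec:pre}. The proof therefore also covers the differentiable Lipschitz up-concave objectives of \citet{pedramfar2024}.
\end{remark}

\subsection{Optimality of the Weights}
For a nonzero weight $\omega\ge0$ in $C^1[0,1]$, the factor-revealing problem of \citet{zhang2024} minimizes
\[
 \theta(\omega)=\sup_{f,\bx}\ \frac{\omega(1)+\int_0^1(\gamma\omega(z)-\omega'(z))\frac{f(z\bx)}{f(\bx)}\dd z}{\gamma\int_0^1\omega(z)\dd z},
\]
where $f$ satisfies Assumption~\ref{as:mono} and $f(\bx)>0$. We did not need this problem, but we include their solution as part (i) below for completeness.

\begin{proposition}[Proof in Appendix~\ref{app:opt}]\label{prop:opt}\
\begin{enumerate}
\item[(i)] The minimum of $\theta$ is $1/(1-e^{-\gamma})$, and it is attained at $\omega(z)=e^{\gamma(z-1)}$.
\item[(ii)] For every $m\in[0,1)$, Theorem~\ref{thm:main}(ii) can hold with equality at a stationary point. Its coefficient $\frac{1-m}{4}$ cannot be increased by reweighting the gradients on the segment $[\bu,\bx]$ and choosing another output point on that segment.
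\end{enumerate}
\end{proposition}

\subsection{Unbiased Gradient Estimator}\label{sec:est}
We use the estimator of \citet{zhang2024}, and write $F$ for $F_\uparrow$ or $F_\sim$. The two weights in \eqref{eq:grad} have total mass $\kappa=\frac{1-e^{-\gamma}}{\gamma}$ and $\kappa=\frac38$ respectively, so $\kappa\le1$. Given $\bx$, draw $z\in[0,1]$ with density proportional to the weight. Query a stochastic gradient at $\bp=z\bx$ or $\bp=\bu+\frac z2(\bx-\bu)$ respectively, and return $\bg=\kappa\widetilde\nabla f(\bp)$. The oracle is assumed unbiased, and all assumptions on it are conditional on the past and on $\bp$. Then $\E(\bg\mid\bx)=\nabla F(\bx)$, so for a random $\bx$ and a fixed $\by$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:lin}
 \alpha f(\by)-\E f(h(\bx))\le\E\ip{\bg}{\by-\bx}.
\end{equation}

\section{Applications}\label{sec:app}
By \eqref{eq:lin}, it suffices to bound a linear regret. We do this for the offline and delayed online algorithms of \citet{zhang2024}, assuming $\Delta>0$. Their bandit and minimax results are further applications of Theorem~\ref{thm:main}, which we do not revisit.

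\subsection{Offline Optimization}
Boosting Gradient Ascent starts at any $\bx_1\in\cC$ and sets $\bx_{t+1}=\mathcal P_{\cC}(\bx_t+\eta_t\bg_t)$, where $\bg_t$ is the estimator at $\bx_t$. It outputs $h(\bx_l)$ with $l$ uniform in $\{1,\dots,T\}$.

\begin{theorem}[Proof in Appendix~\ref{app:offline}]\label{thm:offline}
Let $f$ satisfy Assumption~\ref{as:mono} or~\ref{as:non}, let $\nabla f$ be $L$-Lipschitz, and let the oracle have variance at most $\sigma^2$. Put $r=\max_{\bx\in\cC}\|\bx-\bu\|$ and $V^2=\kappa^2(\sigma^2+L^2r^2)$. If $\eta_t=1/(A\sqrt t+B)$ with $A>0$ and $B\ge0$, then
\[
 \E f(h(\bx_l))\ \ge\ \alpha\,\OPT-\frac{A\Delta^2/2+V^2/A}{\sqrt T}-\frac{B\Delta^2/2+\kappa\|\nabla f(\bu)\|\Delta}{T}.
\]
\end{theorem}

\begin{remark}
The step sizes of \citet[Section 4.1]{zhang2024} have this form. In their notation, $(A,B)=(\sigma_\gamma/\Delta,L_\gamma)$ in the monotone case and $(A,B)=(L,0)$ in the non-monotone case. Both of their offline theorems follow, with $T-1$ in place of $T$ to match their indexing. In particular, $O(1/\epsilon^2)$ queries give expected value at least $\alpha\,\OPT-\epsilon$.
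\end{remark}

\subsection{Online Learning with Delayed Feedback}
Objectives $f_1,\dots,f_T$ and integer delays $d_t\ge1$ are fixed in advance, and $D=\sum_td_t$. In round $t$ the learner plays $h(\bx_t)$ and requests the estimator $\bg_t$ for $f_t$ at $\bx_t$. The answer arrives at the end of round $t+d_t-1$. As in \citet{quanrud2015}, the update is
\[
 \bx_{t+1}=\mathcal P_{\cC}\Big(\bx_t+\eta\sum_{j:\ j+d_j-1=t}\bg_j\Big).
\]

\begin{theorem}[Proof in Appendix~\ref{app:online}]\label{thm:online}
Suppose that all $f_t$ satisfy Assumption~\ref{as:mono} with the same $\gamma$, or that all satisfy Assumption~\ref{as:non}. Let the oracle have second moment at most $G^2$, and let $\eta=\Delta/(G\sqrt D)$. Then
\[
 \alpha\max_{\by\in\cC}\sum_{t=1}^Tf_t(\by)-\E\sum_{t=1}^Tf_t(h(\bx_t))\ \le\ \tfrac52\,\Delta G\sqrt D .
\]
\end{theorem}

\section{Conclusion}
Both boosted gradients are plain averages, along a ray, of the gradient of a lifted objective. With this description, the boosting theorem reduces to a lower bound on one slope of the lift. The approximation ratio is the integral of that bound divided by $f(\by)$, and the output point is read off at the end of the ray.

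\begin{thebibliography}{99}\small
\bibitem[Aggarwal and Du(2026)]{aggarwaldu2026} V.~Aggarwal and D.~Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
\bibitem[Aggarwal and Lu(2026)]{aggarwallu2026} V.~Aggarwal and Y.~Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
\bibitem[Bian et~al.(2017)]{bian2017} A.~Bian, K.~Levy, A.~Krause, and J.~Buhmann. Continuous DR-submodular maximization: Structure and algorithms. In \emph{NeurIPS}, 2017.
\bibitem[Buchbinder and Feldman(2024)]{buchbinder2024} N.~Buchbinder and M.~Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{STOC}, 2024.
\bibitem[Chen et~al.(2023)]{chen2023} S.~Chen, D.~Du, W.~Yang, D.~Xu, and S.~Gao. Continuous non-monotone DR-submodular maximization with down-closed convex constraint. arXiv:2307.09616, 2023.
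\bibitem[Du(2022)]{du2022} D.~Du. Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv:2205.12442, 2022.
\bibitem[Feldman(2021)]{feldman2021} M.~Feldman. Guess free maximization of submodular and linear sums. \emph{Algorithmica}, 83, 2021.
\bibitem[Filmus and Ward(2014)]{filmus2014} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2), 2014.
\bibitem[Hassani et~al.(2017)]{hassani2017} H.~Hassani, M.~Soltanolkotabi, and A.~Karbasi. Gradient methods for submodular maximization. In \emph{NeurIPS}, 2017.
\bibitem[Jadav et~al.(2026)]{jadav2026} H.~Jadav, Y.~Lu, M.~Pedramfar, R.~Singh, and V.~Aggarwal. A unified reduction for delayed online maximization of structured non-concave functions. arXiv:2612.18030, 2026.
\bibitem[Mualem and Feldman(2023)]{mualem2023} L.~Mualem and M.~Feldman. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. In \emph{AISTATS}, 2023.
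\bibitem[Pedramfar and Aggarwal(2024)]{pedramfar2024} M.~Pedramfar and V.~Aggarwal. From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization. In \emph{NeurIPS}, 2024. arXiv:2405.00065.
\bibitem[Quanrud and Khashabi(2015)]{quanrud2015} K.~Quanrud and D.~Khashabi. Online learning with adversarial delays. In \emph{NeurIPS}, 2015.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.
\bibitem[Vondr\'ak(2013)]{vondrak2013} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.
\bibitem[Zhang et~al.(2022)]{zhang2022} Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In \emph{ICML}, 2022.
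\bibitem[Zhang et~al.(2024)]{zhang2024} Q.~Zhang, Z.~Wan, Z.~Deng, Z.~Chen, X.~Sun, J.~Zhang, and Y.~Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.
\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:main}}\label{app:opt}
\begin{proof}[Proof of Proposition~\ref{prop:opt}]
(i) For $\omega(z)=e^{\gamma(z-1)}$, the numerator in $\theta$ is $1$ and the denominator is $1-e^{-\gamma}$. For an arbitrary $\omega$, use the test function of \citet{zhang2024}: take $f(\bx)=R(x_1)$ with $R(z)=\frac{1-e^{-\gamma z}}{1-e^{-\gamma}}$, and $\bx=\one$. Since $\omega(1)=\int_0^1(\omega R)'$, the numerator equals $\int_0^1\omega\,(R'+\gamma R)=\frac{\gamma}{1-e^{-\gamma}}\int_0^1\omega$. Hence $\theta(\omega)\ge1/(1-e^{-\gamma})$.

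(ii) We use the cut function of two disjoint arcs, modeled on the hard instances of \citet{vondrak2013} and \citet{mualem2023}. Let
\[
 f(\bp)=p_1(1-p_2)+p_3(1-p_4),\quad \bu=(0,m,0,m),\quad \bx=(0,1,1,1),\quad \by=(1,0,0,1),
\]
and let $\cC$ be the convex hull of $\bu,\bx,\by$. The gradient $(1-p_2,-p_1,1-p_4,-p_3)$ satisfies Assumption~\ref{as:non}. Every point of $\cC$ has fourth coordinate at least $m$, so $\bu$ has the least $\ell_\infty$-norm in $\cC$. We have $f(\by)=1$, and at $\bp=\bu+t(\bx-\bu)$ with $0\le t\le1$,
\[
 f(\bp)=(1-m)\,t(1-t),\qquad \ip{\nabla f(\bp)}{\by-\bx}=0,\qquad \ip{\nabla f(\bp)}{\bu-\bx}=-(1-m)(1-2t).
\]
Only $t\le\frac12$ contributes to $\nabla F_\sim(\bx)$. So $\bx$ is stationary, and both sides of Theorem~\ref{thm:main}(ii) vanish. Moreover, every weighted average of gradients on $[\bu,\bx]$ is orthogonal to $\by-\bx$, while $f\le\frac{1-m}{4}f(\by)$ on this segment. No larger coefficient is therefore possible.
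\end{proof}

\section{Proofs in Section~\ref{sec:app}}
Both proofs use the usual estimate for projected steps \citep{zinkevich2003}, in the following form.

\begin{lemma}\label{lem:proj}
Let $\bx_1,\by\in\cC$ and $\bx_{t+1}=\mathcal P_{\cC}(\bx_t+\eta_t\bv_t)$, with arbitrary vectors $\bv_t$ and $\eta_1\ge\dots\ge\eta_N>0$. Then
\[
 \sum_{t=1}^N\Big(\ip{\bv_t}{\by-\bx_{t+1}}+\frac{\|\bx_{t+1}-\bx_t\|^2}{2\eta_t}\Big)\le\frac{\Delta^2}{2\eta_N}.
\]
\end{lemma}
\begin{proof}
The optimality condition of the projection is $\ip{\bx_t+\eta_t\bv_t-\bx_{t+1}}{\by-\bx_{t+1}}\le0$. Equivalently,
\[
 2\eta_t\ip{\bv_t}{\by-\bx_{t+1}}+\|\bx_{t+1}-\bx_t\|^2\le\|\by-\bx_t\|^2-\|\by-\bx_{t+1}\|^2 .
\]
Divide by $2\eta_t$, sum over $t$, and drop the last negative term. The remaining squared distances on the right are at most $\Delta^2$. Their coefficients are nonnegative and add up to $1/(2\eta_N)$.
\end{proof}

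\subsection{Proof of Theorem~\ref{thm:offline}}\label{app:offline}
\begin{proof}
We center the estimates at the fixed vector $\bc=\kappa\nabla f(\bu)$, a device familiar from learning with predictable sequences \citep{rakhlin2013}. The query of step $t$ lies on $[\bu,\bx_t]$ and the oracle noise has conditional mean zero, so $\E\|\bg_t-\bc\|^2\le V^2$. Let $\by$ maximize $f$ on $\cC$. By Young's inequality,
\[
 \ip{\bg_t}{\by-\bx_t}\le\ip{\bg_t}{\by-\bx_{t+1}}+\frac{\|\bx_{t+1}-\bx_t\|^2}{2\eta_t}+\frac{\eta_t}{2}\|\bg_t-\bc\|^2+\ip{\bc}{\bx_{t+1}-\bx_t}.
\]
Sum over $t$. Lemma~\ref{lem:proj} bounds the first two terms, and the last term telescopes. With \eqref{eq:lin} we get
\[
 \sum_{t=1}^T\big(\alpha\,\OPT-\E f(h(\bx_t))\big)\le\frac{\Delta^2}{2\eta_T}+\frac{V^2}{2}\sum_{t=1}^T\eta_t+\|\bc\|\Delta .
\]
Now use $1/\eta_T=A\sqrt T+B$ and $\sum_t\eta_t\le2\sqrt T/A$, and divide by $T$.
\end{proof}

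\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}
\begin{proof}
For the analysis, continue the updates beyond round $T$ until $\bg_1,\dots,\bg_T$ have all arrived. Let $\by$ maximize $\sum_tf_t$ on $\cC$. The vector $\bg_j$ is used in the step that produces $\bx_{j+d_j}$, so Lemma~\ref{lem:proj} gives
\[
 \sum_{j=1}^T\ip{\bg_j}{\by-\bx_j}\le\frac{\Delta^2}{2\eta}+\sum_{j=1}^T\|\bg_j\|\,\|\bx_{j+d_j}-\bx_j\| .
\]
Let $I_j=\{j,\dots,j+d_j-1\}$. If $\bg_k$ arrives during $I_j$, then $I_k$ meets $I_j$. Projection is nonexpansive, so
\[
 \|\bx_{j+d_j}-\bx_j\|\le\eta\sum_{k:\ I_k\cap I_j\ne\emptyset}\|\bg_k\| .
\]
If $I_j$ and $I_k$ meet, then $k\in I_j$ or $j\in I_k$. Hence there are at most $2D$ such ordered pairs $(j,k)$. By the Cauchy--Schwarz inequality, each has $\E(\|\bg_j\|\|\bg_k\|)\le\kappa^2G^2\le G^2$. By \eqref{eq:lin}, the regret is therefore at most $\frac{\Delta^2}{2\eta}+2\eta G^2D=\frac52\Delta G\sqrt D$.
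\end{proof}

\end{document}
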